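# The Alignment Ceiling of Every Feedback Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao (2025) bounds the true risk of a feedback-trained model by its empirical risk plus a term that depends on the capacity of the human channel and on a budget $\rho$ for the residual information $I(\mathcal D;\theta\mid U^m)$. We determine how far this ceiling can be lowered, separately for every channel. For every joint law of values and feedback, every sample size $m$ and every $\rho$, the largest expected generalization gap equals, up to universal constants, the value of a second-moment program over features of a single sample. The lower bound comes from a learner that outputs a noisy feature mean. The upper bound shows that no learner with the same budget can overfit by more than a constant factor beyond the worst of these. For symmetric channels the gap has order $\min\{1,\sqrt{d(\rho)/m}\}$, where $d(\rho)$ is an explicit function of the channel's singular values. Four channels on $M$ values with the same capacity and the same optimal risk have $d(1)$ of orders $M$, $M^{2/3}$, $\log M$ and $1$. We also characterize the channels on which sublinear residual information guarantees generalization.

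## 1 Introduction

A model trained on human feedback can learn both the values behind the labels and the accidents of how they were expressed. Cao (2025) separates the two with a cascade $U\to H\to Y$ given a context $S$. The value $U$ is hidden, and the learner sees a dataset $\mathcal D$ of $m$ copies of $Z=(Y,S)$. The information in its output $\theta$ splits into a signal part, limited by capacity, and a residual part $I(\mathcal D;\theta\mid U^m)\le\rho$.

Let $G(m,\rho)$ be the largest expected generalization gap allowed by this residual budget. In expectation, with the best prior and no confidence term, Cao's ceiling reads

$$
G(m,\rho)\le\sqrt{\tfrac12\Big(\bar C_{\mathrm{tot}\mid S}+I(U;S)+\rho/m\Big)}. \tag{1}
$$

We ask for the best ceiling on a *given* channel.

The answer depends on how much a feature of the feedback changes when the same value is elicited twice. For a vector-valued feature $F$, put $\mathcal E(F)=\mathbb E\|F(Z)-\mathbb E[F(Z)\mid U]\|^2$. With $Z'$ an independent copy of $Z$, define

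$$
\Gamma(m,\rho)=\sup\Big\{\mathbb E\min\Big(1,\frac{\|F(Z)-F(Z')\|}{\sqrt m}\Big):\ \operatorname{Cov}F(Z)\preceq \mathrm{Id},\ \ \mathcal E(F)\le\rho\Big\}. \tag{2}
$$

Our main result (Theorem 3) is that, for every channel, every $m$ and every $\rho$,

$$
\tfrac19\,\Gamma(m,\rho)\ \le\ G(m,\rho)\ \le\ 1800\,\Gamma(m,\rho).
$$

The lower bound (Sec. 4) turns a feature into a learner. The upper bound (Sec. 5) turns an arbitrary learner into a feature. Its main step shows that the square roots of the learner's per-sample likelihood ratios must spread a fixed share of their squared norm over directions of second moment $O(1/m)$.

Three consequences follow (Sec. 7). Capacity and optimal risk together do not determine the ceiling, or even its exponent in $\rho$. A ceiling proportional to $\sqrt{\rho/m}$ holds exactly when the channel satisfies a Poincaré-type inequality. Finally, on each channel either every budget $\rho=o(m)$ forces generalization, or no positive budget does.

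## 2 Related Work

**Residual Information.** The model and the budget $\rho$ are those of Cao (2025), who draws on the analysis of overfitting in regression by Ngampruetikorn and Schwab (2022). Harutyunyan et al. (2020) control a related conditional information to limit the memorization of noisy labels. Zamani et al. (2026) constrain the other term of the chain rule and bound the residual by a conditional entropy. They prove tightness on particular source families. To our knowledge, no earlier result gives matching upper and lower bounds for every channel.

**Conditional Mutual Information.** Two special channels are well understood. A constant $U$ gives the mutual information bounds of Russo and Zou (2016) and Xu and Raginsky (2017). If $U$ is an i.i.d. pair and $Z$ is a random member of it, the residual is the conditional mutual information of Steinke and Zakynthinou (2020). Conditioning has been developed further by Hafez-Kolahi et al. (2020) and Lu et al. (2026), and Wang and Mao (2024) give Hellinger versions. Strong data processing (Ahlswede and Gács, 1976) gives bounds of the form $K\sqrt{\rho/m}$ on other noisy channels. Section 7.1 shows that even the best bound of that form can lose a polynomial factor.

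**Tracing, Compression and Spectra.** Noisy means are a classical target of membership tests (Dwork et al., 2015), and this suggests our lower-bound learner. The reduction to one sample follows Bu et al. (2020). Perturbing a hypothesis only in the analysis appears in Neu et al. (2021) and Sefidgaran et al. (2022); we use it to constrain a covariance spectrum. Our gluing step is a form of IMS localization (Cycon et al., 1987), and Lee et al. (2014) localize spectral embeddings in a similar spirit. The squared singular values of a channel are its principal inertia components (Witsenhausen, 1975; Calmon et al., 2017).

## 3 Problem Setup

### 3.1 Channel, Learner, and Gap

Fix a joint law of $(U,Z)$ on standard Borel spaces, which we call the *channel*. The cascade matters only through this law. Let $(U_i,Z_i)_{i\le m}$ be i.i.d. copies and let $\mathcal D=Z^m$. A learner is a randomized map from $\mathcal D$ to a parameter $\theta$.

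Throughout, $N$ is an independent uniform index in $[m]$, and logarithms are natural. A prime denotes evaluation at an independent copy, so $F-F'$ means $F(Z)-F(Z')$. We write $\operatorname{Var}F=\operatorname{tr}\operatorname{Cov}F$, and $\asymp$ for equality up to universal constant factors.

**Definition 1 (Worst-Case Gap).** For $m\ge1$ and $\rho\ge0$,

$$
G(m,\rho)=\sup\ \mathbb E\Big[\int f(\theta,z)\,P_Z(dz)-\frac1m\sum_{i=1}^m f(\theta,Z_i)\Big].
$$

The supremum is over measurable losses $f$ with values in $[0,1]$ and learners with $I(\mathcal D;\theta\mid U^m)\le\rho$.

**Lemma 1 (Gap as Total Variation).** $G(m,\rho)$ is the supremum of

$$
\tau(\theta)=\mathrm{TV}\big(P_{Z_N,\theta},\,P_Z\otimes P_\theta\big)
$$

over learners with residual at most $\rho$. It suffices to consider learners with finitely many outputs.

*Proof.* The expected gap is the integral of $f$ against $P_Z\otimes P_\theta-P_{Z_N,\theta}$, which gives the first claim. Any measurable set can be approximated under both measures by a finite union of rectangles. Such a union depends on $\theta$ through a finite partition, and replacing $\theta$ by its cell does not increase the residual. ∎

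Cao's ceiling on the true risk uses the canonical loss $\tilde\ell^\star(z,a)=\mathbb E[\ell(U,a)\mid Z=z]$ of a task loss $\ell$. For a finite action set, define $G_\ell$ as in Definition 1, with $f$ restricted to the form $\tilde\ell^\star(z,\pi_\theta(z))$ for an arbitrary family of policies $\pi_\theta$.

**Proposition 1 (Transfer to the True Risk).** Let $\omega(z)=\max_a\tilde\ell^\star(z,a)-\min_a\tilde\ell^\star(z,a)$. If $\omega_-\le\omega\le\omega_+$, then $\omega_-G\le G_\ell\le\omega_+G$.

*Proof.* Every policy loss equals $\min_a\tilde\ell^\star(z,a)+\omega(z)f(\theta,z)$ with $f\in[0,1]$, and every $\{0,1\}$-valued $f$ occurs. The first term has zero expected gap. The upper bound follows from $0\le\omega f\le\omega_+$. For the lower bound, let $f$ indicate the positive set in a Hahn decomposition of $P_Z\otimes P_\theta-P_{Z_N,\theta}$. ∎

### 3.2 Admissible Features

A *feature* is a square-integrable function of $Z$ with values in a Euclidean space of any finite dimension.

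**Definition 2 (Retest Variance and Admissibility).** Let $Z$ and $\tilde Z$ be conditionally i.i.d. given $U$. The retest variance of a feature is

$$
\mathcal E(F)=\mathbb E\|F(Z)-\mathbb E[F(Z)\mid U]\|^2=\tfrac12\,\mathbb E\|F(Z)-F(\tilde Z)\|^2. \tag{3}
$$

The feature is *$\rho$-admissible* if $\operatorname{Cov}F\preceq\mathrm{Id}$ and $\mathcal E(F)\le\rho$.

By (3), composing $F$ with a $K$-Lipschitz map multiplies $\mathcal E$ by at most $K^2$.

**Remark 1 (Computation).** Suppose $Z$ takes finitely many values. In terms of the Gram matrix $\langle F(z),F(z')\rangle$ of the centered feature, (2) maximizes a concave function under semidefinite and linear constraints. The size of this program does not depend on $m$.

## 4 Lower Bounds from Noisy Feature Means

We first show that every admissible feature can be used to overfit. One sample shifts the feature mean, and the remaining samples have too little variance to hide the shift.

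**Lemma 2 (Shifts Are Detectable).** If a real random variable $X$ has variance at most $3/2$ and $t>0$, then $\mathrm{TV}(P_X,P_{X+t})\ge\min(1,t)/\sqrt{19}$.

*Proof.* Call the distance $\delta$. Comparing half-lines gives $\mathbb P(x-t<X\le x)\le\delta$ for all $x$. Hence, for an independent $B$ uniform on $[0,1]$, the variable $X+tB$ has density at most $\delta/t$.

A variable with density at most $b$ has variance at least $\int_0^{1/(2b)}2u(1-2bu)\,du=1/(12b^2)$. Therefore $t^2/(12\delta^2)\le 3/2+t^2/12$, which gives $\delta\ge t/\sqrt{18+t^2}$. ∎

**Theorem 1 (Lower Bound for Every Channel).** Let $F$ be $\rho$-admissible, and let

$$
\theta=\frac1{\sqrt m}\sum_{i=1}^mF(Z_i)+\xi,\qquad \xi\sim\mathcal N(0,\tfrac12\mathrm{Id})\ \text{independent}. \tag{4}
$$

Then $I(\mathcal D;\theta\mid U^m)\le\rho$ and $\tau(\theta)\ge\frac19\,\mathbb E\min(1,\|F-F'\|/\sqrt m)$. In particular, $G\ge\Gamma/9$.

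*Proof.* The residual is at most the expected KL divergence from $P_{\theta\mid\mathcal D}$ to any law that depends only on $U^m$. Choose the Gaussian with covariance $\frac12\mathrm{Id}$ and mean $m^{-1/2}\sum_i\mathbb E[F(Z_i)\mid U_i]$. This gives

$$
I(\mathcal D;\theta\mid U^m)\le\frac1m\,\mathbb E\Big\|\sum_i\big(F(Z_i)-\mathbb E[F(Z_i)\mid U_i]\big)\Big\|^2=\mathcal E(F)\le\rho.
$$

By symmetry, the law $p_z$ of $\theta$ given $Z_N=z$ is that of $V+F(z)/\sqrt m$, where $V=m^{-1/2}\sum_{i\ge2}F(Z_i)+\xi$. We have $\operatorname{Cov}V\preceq\frac32\mathrm{Id}$. Projecting onto the direction of $F(z)-F(z')$ and applying Lemma 2 gives

$$
\mathrm{TV}(p_z,p_{z'})\ge\frac1{\sqrt{19}}\min\Big(1,\frac{\|F(z)-F(z')\|}{\sqrt m}\Big).
$$

Finally, $\tau(\theta)=\mathbb E\,\mathrm{TV}(p_Z,P_\theta)\ge\frac12\mathbb E\,\mathrm{TV}(p_Z,p_{Z'})$ by the triangle inequality, and $2\sqrt{19}<9$. ∎

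## 5 Matching Upper Bounds

We now go from learners to features. Throughout this section, fix a learner with finitely many outputs and residual at most $\rho$. Write $\tau=\tau(\theta)$ and $\Gamma=\Gamma(m,\rho)$.

We use the Hellinger distance, defined by $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and the standard inequalities $\mathrm{TV}\le\mathsf h\le\sqrt2$ and $\mathsf h^2\le\mathrm{KL}$.

### 5.1 The Hellinger Feature of a Learner

**Lemma 3 (Information in One Random Sample).** For any randomized function $V$ of $\mathcal D$,

$$
I(Z_N;V\mid U_N)\le\tfrac1m I(\mathcal D;V\mid U^m),\qquad I(Z_N;V)\le\tfrac1m I(\mathcal D;V).
$$

The proof is in Appendix A.

Let $p$ be the law of $\theta$, restricted to its support, and let $p_z$ be its law given $Z_N=z$. Put $L(z,t)=p_z(t)/p(t)$. In the Euclidean space $\mathcal H=L^2(p)$, define

$$
\Phi(z)=\sqrt{L(z,\cdot)}-1,\qquad w(z)=\|\Phi(z)\|.
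$$

Then $w(z)=\mathsf h(p_z,p)$ and $\|\Phi(z)-\Phi(z')\|=\mathsf h(p_z,p_{z'})$. Both are at most $\sqrt2$.

**Lemma 4 (Gap and Retest Variance of $\Phi$).**

$$
\tau\le\mathbb E w,\qquad \tau\le\mathbb E\|\Phi-\Phi'\|,\qquad \mathcal E(\Phi)\le\rho/m.
$$

*Proof.* We have $\tau=\mathbb E\,\mathrm{TV}(p_Z,p)\le\mathbb E\,\mathrm{TV}(p_Z,p_{Z'})$ by convexity. The first two claims follow from $\mathrm{TV}\le\mathsf h$.

For the third, put $g(u)=\sqrt{P_{\theta\mid U_N=u}/p}-1\in\mathcal H$. Since $U_N\to Z_N\to\theta$ is a Markov chain, Lemma 3 gives

$$
\frac\rho m\ge\mathbb E\,\mathrm{KL}\big(p_{Z_N}\,\|\,P_{\theta\mid U_N}\big)\ge\mathbb E\|\Phi(Z_N)-g(U_N)\|^2\ge\mathcal E(\Phi).\qquad∎
$$

Thus $\sqrt m\,\Phi$ satisfies the retest constraint. It can violate the covariance constraint by a factor of order $m$, and the rest of the section repairs this.

### 5.2 Spectral Flatness

The next lemma says that the large eigenvalues can be removed at the cost of a constant factor. It holds after any reweighting of the samples, which will let us treat each scale of $w$ separately.

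**Lemma 5 (Flatness).** Let $\chi$ be a measurable function of $z$ with values in $[0,1]$. Put

$$
\Sigma=\mathbb E[\chi^2\Phi\Phi^{\top}],\qquad A_\chi=\big(\mathrm{Id}+\tfrac m2\Sigma\big)^{-1/2},\qquad \Psi_\chi=\chi A_\chi\Phi.
$$

Then

$$
\mathbb E[\Psi_\chi\Psi_\chi^{\top}]\preceq\tfrac2m\mathrm{Id},\qquad \mathbb E\|\Psi_\chi\|^2\ge\tfrac18\,\mathbb E[\chi^2w^2].
$$

*Proof.* Put $\nu=2/m$. Let $\sigma_j^2$ be the positive eigenvalues of $\Sigma$, with orthonormal eigenvectors $\psi_j\in\mathcal H$. The positive eigenvalues of $\mathbb E[\Psi_\chi\Psi_\chi^\top]$ are $\nu\sigma_j^2/(\nu+\sigma_j^2)\le\nu$, which proves the first claim. Write

$$
s=\mathbb E[\chi^2w^2]=\sum_j\sigma_j^2,\qquad D=\mathbb E\|\Psi_\chi\|^2=\sum_j\frac{\nu\sigma_j^2}{\nu+\sigma_j^2}.
$$

The functions $\varphi_j=\langle\chi\Phi,\psi_j\rangle/\sigma_j$ are orthonormal in $L^2(P_Z)$. With $a_j=\sigma_j\psi_j$, we have for almost every $z$

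$$
\chi(z)\big(\sqrt{L(z,t)}-1\big)=\sum_j\varphi_j(z)\,a_j(t),\qquad \mathbb E\,a_j(\theta)^2=\sigma_j^2. \tag{5}
$$

*Step 1: a noisy summary of $\theta$.* Let $V_j=a_j(\theta)+\sqrt\nu\,\xi_j$, with independent standard Gaussians $\xi_j$. Comparison with $\mathcal N(0,\nu\,\mathrm{Id})$ gives $I(\theta;V)\le s/(2\nu)$. By Lemma 3 and data processing,

$$
I(Z_N;V)\le\frac{s}{2\nu m}=\frac s4. \tag{6}
$$

The estimator $\sigma_j^2V_j/(\nu+\sigma_j^2)$ of $a_j(\theta)$ has mean squared error $\nu\sigma_j^2/(\nu+\sigma_j^2)$. Hence

$$
\sum_j\mathbb E\operatorname{Var}\big(a_j(\theta)\mid V\big)\le D. \tag{7}
$$

*Step 2: the summary's likelihood ratio is close to $1$.* For fixed $z$, let $\bar L(z,V)=\mathbb E[L(z,\theta)\mid V]$. Since $Z_N\to\theta\to V$ is a Markov chain, $\bar L$ is the density of $P_{Z_N,V}$ with respect to $P_Z\otimes P_V$. Let $\|\cdot\|_*$ be the norm of $L^2(P_Z\otimes P_{\theta,V})$. By (6) and $\mathsf h^2\le\mathrm{KL}$,

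$$
\big\|\sqrt{\bar L}-1\big\|_*^2\le s/4. \tag{8}
$$

*Step 3: it is also close to $L$.* Every nonnegative square-integrable variable $X$ satisfies

$$
\mathbb E\big(X-\sqrt{\mathbb EX^2}\big)^2=2\sqrt{\mathbb EX^2}\,\big(\sqrt{\mathbb EX^2}-\mathbb EX\big)\le2\operatorname{Var}X.
$$

Apply this to $X=\sqrt{L(z,\theta)}$ conditionally on $V$. Multiply by $\chi(z)^2$ and integrate over $z$ and $V$. By (5), the orthonormality of the $\varphi_j$, and (7),

$$
\big\|\chi\big(\sqrt L-\sqrt{\bar L}\big)\big\|_*^2\le2\sum_j\mathbb E\operatorname{Var}\big(a_j(\theta)\mid V\big)\le2D. \tag{9}
$$

Since $\chi\le1$, the triangle inequality with (8) and (9) gives

$$
\sqrt s=\big\|\chi(\sqrt L-1)\big\|_*\le\sqrt{2D}+\tfrac12\sqrt s.
$$

Therefore $D\ge s/8$. ∎

### 5.3 Gluing Across Scales

Lemma 5 preserves a second moment, whereas the objective in (2) is a first moment. We apply the lemma on shells where $w$ is nearly constant and join the results.

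**Lemma 6 (Multiscale Feature).** For every $r>0$ there is a feature $\Psi$ such that:

- (a) $\Psi=0$ on $\{w\le r/e\}$;
- (b) $\|\mathbb E\Psi\|\le2/\sqrt m$;
- (c) $\mathbb E[w\,\mathbf 1\{w\ge r\}]\le60\,\mathbb E\|\Psi\|$;
- (d) $\mathbb E\|\Psi-\Psi'\|\le3\Gamma$.

*Proof.* For $a>0$ and $k\in\mathbb Z$, put

$$
c_k(a)=\cos\Big(\frac\pi2\big(\log(a/r)-k\big)\Big)\,\mathbf 1\{|\log(a/r)-k|<1\},
$$

and put $c_k(0)=0$. For $a>0$, the vector $c(a)=(c_k(a))_k$ has norm one and at most two nonzero entries. As a function of $\log a$ it is a continuous curve of speed $\pi/2$.

Let $\chi_k=c_k(w)$, let $\Psi_k=\Psi_{\chi_k}$ be given by Lemma 5, and set $\Psi=(\Psi_k)_{k\ge0}$. Only finitely many blocks are nonzero, because $w\le\sqrt2$. On the support of $\chi_k$ we have $re^{k-1}<w<re^{k+1}$. This proves (a).

At each point at most two blocks are nonzero. So for any $v=(v_k)_k$,

$$
\mathbb E\langle v,\Psi\rangle^2\le2\sum_k\mathbb E\langle v_k,\Psi_k\rangle^2\le\frac4m\|v\|^2. \tag{10}
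$$

This proves (b).

Each $A_{\chi_k}$ is a contraction, so $\|\Psi\|\le w$. It follows that $\|\Psi\|\ge\sum_{k\ge0}\|\Psi_k\|^2/(re^{k+1})$. Lemma 5 gives $\mathbb E\|\Psi_k\|^2\ge\frac18re^{k-1}\mathbb E[\chi_k^2w]$. Since $\sum_{k\ge0}\chi_k^2=1$ on $\{w\ge r\}$,

$$
\mathbb E\|\Psi\|\ge\frac1{8e^2}\,\mathbb E[w\,\mathbf 1\{w\ge r\}].
$$

This proves (c), as $8e^2<60$.

For (d), let $x,y\in\mathcal H$ have norms $a,b>0$. Then

$$
\begin{aligned}
\|x\otimes c(a)-y\otimes c(b)\|^2&=\|x-y\|^2+\langle x,y\rangle\,\|c(a)-c(b)\|^2\\
&\le\|x-y\|^2+\tfrac{\pi^2}4\,ab\log^2(a/b)\ \le\ 4\|x-y\|^2.
\end{aligned}
$$

The last step uses $\sqrt{ab}\,|\log(a/b)|\le|a-b|\le\|x-y\|$. The final bound also holds if $x$ or $y$ is zero.

Now $\Psi$ is the image of $\Phi\otimes c(w)$ under a fixed linear contraction, so it is a $2$-Lipschitz function of $\Phi$. By Lemma 4 and (10), the feature $F=\frac{\sqrt m}2\Psi$ is $\rho$-admissible. The variable $X=\|F-F'\|/\sqrt m=\frac12\|\Psi-\Psi'\|$ is at most $\sqrt2$. Hence $\mathbb EX\le\sqrt2\,\mathbb E\min(1,X)\le\sqrt2\,\Gamma$, which proves (d). ∎

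**Theorem 2 (Upper Bound for Every Channel).** $G(m,\rho)\le1800\,\Gamma(m,\rho)$.

*Proof.* By Lemma 1 it suffices to bound $\tau$. Put $\bar w=\mathbb Ew$. By Lemma 4 we may assume $\bar w>0$.

Jensen's inequality gives $\mathbb E\|\Psi\|\le\mathbb E\|\Psi-\Psi'\|+\|\mathbb E\Psi\|$. Apply Lemma 6(b)–(d) and let $r\downarrow0$ to obtain

$$
\bar w\le180\,\Gamma+120/\sqrt m.
$$

If $\bar w\ge240/\sqrt m$, then $\tau\le\bar w\le360\,\Gamma$, and we are done.

Otherwise take $r=2e\bar w\le1400/\sqrt m$. By Markov's inequality and Lemma 6(a), $\mathbb P(\Psi=0)\ge\frac12$. Consequently

$$
\mathbb E\|\Psi-\Psi'\|\ge2\,\mathbb P(\Psi=0)\,\mathbb E\|\Psi\|\ge\mathbb E\|\Psi\|,
$$

and Lemma 6(c),(d) give

$$
\mathbb E[w\,\mathbf 1\{w\ge r\}]\le180\,\Gamma. \tag{11}
$$

Let $\Phi_r$ be the projection of $\Phi$ onto the ball of radius $r$ about the origin. This projection is $1$-Lipschitz. The feature $F=\sqrt m\,\Phi_r/1400$ has norm at most one and $\mathcal E(F)\le\rho$, so it is $\rho$-admissible. It also satisfies $\|F-F'\|/\sqrt m\le1$. Therefore $\mathbb E\|\Phi_r-\Phi_r'\|\le1400\,\Gamma$. By Lemma 4 and (11),

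$$
\tau\le\mathbb E\|\Phi_r-\Phi_r'\|+2\,\mathbb E[w\,\mathbf 1\{w\ge r\}]\le1760\,\Gamma.\qquad∎
$$

## 6 The Optimal Alignment Ceiling

### 6.1 Two-Sided Bounds

Theorems 1 and 2, with Proposition 1, give the main result.

**Theorem 3 (Optimal Ceiling).** For every channel, every $m\ge1$ and every $\rho\ge0$,

$$
\tfrac19\,\Gamma(m,\rho)\le G(m,\rho)\le1800\,\Gamma(m,\rho).
$$

For a task loss as in Proposition 1,

$$
\tfrac{\omega_-}9\,\Gamma(m,\rho)\le G_\ell(m,\rho)\le1800\,\omega_+\Gamma(m,\rho).
$$

In both statements, learners of the form (4) suffice for the lower bound.

**Remark 2 (Cao's Matched Conditions).** Let $U$ be uniform on $[M]$ and independent of $S$. Take actions $(j,b)\in[M]\times\{0,1\}$ and the loss $\ell(u,(j,b))=\frac12\mathbf 1\{u\ne j\}+\frac12b$. The pairs $(i,(i,0))$ form a separable codebook with $\varepsilon=0$ and $\Delta=\frac12$, and Cao's loss–index link holds with index decoder $j$. Here $\omega\ge\frac12$. So on any such channel, a ceiling in expectation that covers all of Cao's tasks and all learners within the budget must add at least $\Gamma/18$ to the empirical risk.

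### 6.2 Spectral Form

Suppose $Z$ has finite support $\mathcal Z$, and let $Tf=\mathbb E[f(Z)\mid U]$. Then $\mathcal E(f)=\langle f,(\mathrm{Id}-T^*T)f\rangle$ in $L^2(P_Z)$. Let $0\le\gamma_1\le\gamma_2\le\dots\le1$ be the eigenvalues of $\mathrm{Id}-T^*T$ on mean-zero functions, with orthonormal eigenfunctions $e_j$. Define

$$
d(\rho)=\max\Big\{\sum_jt_j:\ 0\le t_j\le1,\ \ \sum_jt_j\gamma_j\le\rho\Big\}.
$$

This is the number of eigenfunctions that the budget buys when $e_j$ costs $\gamma_j$ and fractions are allowed.

Call the channel *symmetric* if a group acts on values and observations, preserves their joint law, and is transitive on $\mathcal Z$.

**Theorem 4 (Spectral Ceiling).** Every channel with finite $\mathcal Z$ satisfies $G(m,\rho)\le9\sqrt{d(\rho)/m}$. If the channel is symmetric, then also

$$
G(m,\rho)\ge\tfrac1{18}\min\big\{1,\sqrt{d(\rho)/m}\big\}.
$$

*Proof.* Write $d=d(\rho)$. Expand a $\rho$-admissible feature as $F-\mathbb EF=\sum_je_jv_j$ with vectors $v_j$. Since $\sum_jv_jv_j^\top\preceq\mathrm{Id}$, each $\|v_j\|^2\le1$. Also $\sum_j\gamma_j\|v_j\|^2=\mathcal E(F)\le\rho$. Thus $\operatorname{Var}F\le d$.

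Fix a learner as in Sec. 5 and apply Lemma 5 with $\chi\equiv1$. The feature $\sqrt{m/2}\,\Psi_\chi$ is $\rho$-admissible, so $\operatorname{Var}\Psi_\chi\le2d/m$. There are two cases.

- If $\operatorname{tr}\Sigma\le32/m$, then $A_\chi^2\succeq\mathrm{Id}/17$, so $\operatorname{Var}\Psi_\chi\ge\frac1{17}\operatorname{Var}\Phi$.
- Otherwise, since $\|\mathbb E\Psi_\chi\|^2\le2/m$, we have $\operatorname{Var}\Psi_\chi\ge\frac18\operatorname{tr}\Sigma-\frac2m\ge\frac1{16}\operatorname{tr}\Sigma\ge\frac1{16}\operatorname{Var}\Phi$.

In both cases Lemma 4 gives $\tau\le\sqrt{2\operatorname{Var}\Phi}\le\sqrt{68\,d/m}$.

For the lower bound, average an optimal $(t_j)$ over each eigenspace, and take $F=(\sqrt{t_j}\,e_j)_j$. This feature is centered and $\rho$-admissible. The sum of $e_j(z)^2$ over an eigenspace does not depend on the choice of orthonormal basis. It is therefore invariant under the group, and hence constant. So $\|F\|^2\equiv d$.

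The variable $X=\|F-F'\|/\sqrt m$ is at most $2\sqrt{d/m}$, and $\mathbb EX\ge\sqrt{d/m}$ by Jensen's inequality. Therefore

$$
\Gamma\ge\frac{\mathbb EX}{\max\{1,2\sqrt{d/m}\}}\ge\min\big\{\sqrt{d/m},\tfrac12\big\}.
$$

Theorem 1 completes the proof. ∎

### 6.3 Scope and Limitations

The results concern the expected gap, and the constants are not optimized. The lower-bound learner depends on the channel. It limits what a residual budget can certify, and a particular training procedure may generalize better. For a fixed task loss, the two bounds in Theorem 3 match only when $\omega_+/\omega_-$ is bounded.

Symmetry cannot be dropped from the lower bound in Theorem 4. If $Z=U$, then every $\gamma_j$ is zero, while $G$ is the expected total variation error of the empirical distribution. That error depends on the individual probabilities, which is why the general answer needs the program (2).

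## 7 Implications for Feedback Design

### 7.1 Implication I: Equal Capacity Allows Very Different Ceilings

Consider an annotator who always narrows the value down to two candidates. Fix a regular graph on $[M]$. Let $U$ be a uniform vertex, let $H=Y$ be a uniform edge containing $U$, and let $S$ be constant. Each stage uses only the stated kernel. The task is to identify $U$ under the 0–1 loss.

Given $Y$, the value is uniform on two endpoints. Every graph therefore gives capacity $\bar C_{\mathrm{tot}\mid S}=\log(M/2)$ and optimal risk $\frac12$. The ceiling (1) is also the same for every graph.

**Corollary 1 (Four Channels with One Capacity).** Let $M=2^n$ with $n\ge3$, and let $1\le\rho\le n$. For each graph below and every $m\ge1$,

$$
G_\ell(m,\rho)\asymp\min\big\{1,\sqrt{d(\rho)/m}\big\}.
$$

| Graph | What the annotator leaves unresolved | Order of $d(\rho)$ |
|---|---|---|
| Perfect matching | one fixed binary criterion | $M$ |
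| Cycle | one step on a circular scale | $(\rho M^2)^{1/3}$ |
| Hypercube | one random criterion out of $n$ | $\rho\log M$ |
| Complete graph | one uniformly random alternative | $\rho$ |

The proof is in Appendix B.

*Interpretation.* Guaranteeing a small gap $\eta$ takes on the order of $d(\rho)/\eta^2$ samples. Rotating which criterion goes unexamined changes neither the capacity nor the optimal risk, but at $\rho=1$ it lowers $d$ from order $M$ to order $\log M$.

The cycle shows that the whole spectrum matters. At $\rho=1$ and large $m$, its gap has order $M^{1/3}/\sqrt m$. Counting the alphabet gives only $M^{1/2}/\sqrt m$. Any bound $K\sqrt{\rho/m}$ valid for all $m$ and $\rho$ needs $K=\Omega(M)$, by Theorem 4 at $\rho=\gamma_1\asymp M^{-2}$.

### 7.2 Implication II: When Capacity Can Be Removed from the Ceiling

**Corollary 2 (Capacity-Free Ceilings).** Let $\kappa=\sup\{\mathbb E\|F-F'\|:\mathcal E(F)\le1\}\in[0,\infty]$. Then

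$$
\frac\kappa9\ \le\ \sup_{m\ge1,\ \rho>0}\ \frac{G(m,\rho)}{\sqrt{\rho/m}}\ \le\ \kappa.
$$

*Proof.* The upper bound follows from Lemmas 1 and 4. For the lower bound, let $\mathcal E(F)\le1$. The feature $\sqrt\rho\,F$ is $\rho$-admissible for all small $\rho$. By Theorem 1 the ratio is then at least $\frac19\mathbb E\min(\sqrt{m/\rho},\|F-F'\|)$. Let $\rho\downarrow0$. ∎

If $\lambda$ is the squared maximal correlation of $U$ and $Z$, then $\mathcal E(F)\ge(1-\lambda)\operatorname{Var}F$, so $\kappa\le\sqrt{2/(1-\lambda)}$. The cases $\lambda=0$ and $\lambda=\frac12$ recover, up to constants, the bounded-loss results of Xu and Raginsky and of Steinke and Zakynthinou.

### 7.3 Implication III: When a Small Residual Rules Out Overfitting

Cao proposes controlling the residual to prevent overfitting to the channel. We can say exactly when this works. Call a channel *rigid* if every sequence of $[-1,1]$-valued functions $f_n$ with $\mathcal E(f_n)\to0$ has a subsequence converging in $L^2(P_Z)$. This condition is an analogue of strong ergodicity (Schmidt, 1980).

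**Theorem 5 (Dichotomy).** If the channel is rigid, then $G(m,\rho_m)\to0$ whenever $\rho_m=o(m)$. If it is not rigid, then

$$
\inf_{m\ge1,\ \rho>0}G(m,\rho)>0.
$$

The proof is in Appendix C.

For example, let $U$ be an infinite sequence of fair bits, and let $Y$ flip bit $j$ independently with probability $\eta_j\in(0,\frac12]$, where $\eta_j\to0$. The functions $(-1)^{Y_j}$ are orthonormal and have retest variance $4\eta_j(1-\eta_j)\to0$. The channel is therefore not rigid. Every criterion is reported with noise, yet no positive residual budget prevents a constant gap at any sample size.

## 8 Conclusion

The best generalization guarantee available from a residual information budget is determined, on every channel and up to universal constants, by the features that remain stable when a value is elicited twice. Noisy means of those features are the extremal learners. Capacity limits how much a label says about a value, but it does not determine how cheaply labels can be memorized. Two questions remain open: the best constants in Theorem 3, and a matching formula for a fixed task loss whose spread $\omega$ varies widely across observations.

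## Appendix A: Information in One Random Sample

**Proof of Lemma 3.** The index $N$ is independent of $(U_N,Z_N)$. Hence

$$
I(Z_N;V\mid U_N)\le I(Z_N;V,N\mid U_N)=\frac1m\sum_iI(Z_i;V\mid U_i).
$$

Let $U_{-i}$ denote all values except $U_i$. The pair $(U_i,Z_i)$ is independent of $(U_{-i},Z^{i-1})$, so

$$
I(Z_i;V\mid U_i)\le I(Z_i;V,U_{-i},Z^{i-1}\mid U_i)=I(Z_i;V\mid U^m,Z^{i-1}).
$$

Summing over $i$ and using the chain rule proves the first inequality. The second is the case of a constant $U$. ∎

## Appendix B: Spectra of the Two-Candidate Channels

**Proof of Corollary 1.** The canonical loss is $\frac12$ at an endpoint of the observed edge and $1$ elsewhere. So $G_\ell=G/2$ by Proposition 1. All four graphs are edge-transitive, so Theorem 4 applies. Together with $G\le1$, it gives the stated order in terms of $d(\rho)$.

If $\mathsf A$ is the adjacency matrix divided by the degree, then $TT^*=(\mathrm{Id}+\mathsf A)/2$. The operators $TT^*$ and $T^*T$ have the same nonzero eigenvalues. Thus the $\gamma_j$ below one are the numbers $(1-\alpha)/2$, where $\alpha\ne-1$ runs over the eigenvalues of $\mathsf A$ on mean-zero functions.

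*Perfect matching.* The edge is a function of $U$. All $M/2-1$ eigenvalues $\gamma_j$ vanish, so $d(\rho)=M/2-1$.

*Cycle.* The eigenvalues are $\sin^2(\pi j/M)$ for $1\le j<M$. In increasing order they satisfy $\gamma_j\asymp j^2/M^2$, so the first $k$ sum to order $k^3/M^2$. Hence $d(\rho)\asymp(\rho M^2)^{1/3}$ for $1\le\rho\le M$.

*Hypercube.* For $1\le k<n$, the eigenvalue $k/n$ has multiplicity $\binom nk$. Since $\gamma_1=1/n$, we have $d(\rho)\le n\rho$. At least $n^2/2$ eigenvalues are at most $2/n$, so $d(\rho)\ge n\rho/2$ for $\rho\le n$.

*Complete graph.* All $\binom M2-1$ eigenvalues lie in $[\frac12,1]$. Hence $\rho\le d(\rho)\le2\rho$ in the stated range. ∎

## Appendix C: The Dichotomy

**Proof of Theorem 5.** Norms and inner products of scalar functions are taken in $L^2(P_Z)$.

*A channel that is not rigid has a constant gap.* Take a sequence $f_n$ that violates rigidity, and pass to a subsequence with a weak limit $f$. Then $|f|\le1$. Since $\mathcal E$ is convex and continuous, it is weakly lower semicontinuous, so $\mathcal E(f)=0$.

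The functions $g_n=(f_n-f)/2$ satisfy $|g_n|\le1$ and $\mathcal E(g_n)\to0$, and they converge weakly to zero. No subsequence converges in norm. Hence there is $\delta>0$ with $\operatorname{Var}g_n\ge\delta$ for all large $n$.

Given $m$ and $\rho>0$, choose $m$ of these functions, each with variance at least $\delta$ and retest variance at most $\rho/m$, whose pairwise inner products are at most $1/m$ in absolute value. Let $F$ be one half of the vector they form. Its second-moment matrix has norm at most $\frac12$, so $F$ is $\rho$-admissible. The variable $X=\|F-F'\|/\sqrt m$ is at most one, and so $\Gamma\ge\mathbb EX^2\ge\delta/2$. Theorem 1 gives $G(m,\rho)\ge\delta/18$.

*A nonvanishing gap rules out rigidity.* Suppose that $\rho_m=o(m)$ and $G(m,\rho_m)\not\to0$. Apply Theorem 2, center the resulting features, and divide them by $\sqrt m$. This gives $c>0$ and, for infinitely many $m$, centered features $x_m$ with

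$$
\operatorname{Cov}x_m\preceq\mathrm{Id}/m,\qquad \mathcal E(x_m)\le\rho_m/m,\qquad \mathbb E\min(1,\|x_m\|)\ge c.
$$

For a standard Gaussian vector $\xi$, define the random function $f=\sin\langle\xi,x_m\rangle$. It has three properties.

First, (3) gives $\mathbb E_\xi\,\mathcal E(f)\le\rho_m/m\to0$.

Second, put

$$
k(x,y)=\mathbb E_\xi[\sin\langle\xi,x\rangle\sin\langle\xi,y\rangle]=\tfrac12\big(e^{-\|x-y\|^2/2}-e^{-\|x+y\|^2/2}\big).
$$

Since $k(x,x)\ge0.4\min(1,\|x\|^2)$, we have $\mathbb E_\xi\|f\|^2\ge0.4c^2$. As $\|f\|\le1$, the event $\|f\|^2\ge0.2c^2$ has probability at least $0.2c^2$.

Third, for $x\ne0$ put $t=\langle x,y\rangle/\|x\|$. Splitting $y$ along $x$ gives

$$
|k(x,y)|\le\tfrac12\big|e^{-(\|x\|-t)^2/2}-e^{-(\|x\|+t)^2/2}\big|\le|t|.
$$

Also $k(0,y)=0$. So for every fixed $g$ with $|g|\le1$, the covariance bound gives

$$
\mathbb E_\xi\langle f,g\rangle^2\le\mathbb E\,\big|k(x_m(Z),x_m(Z'))\big|\le m^{-1/2}.
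$$

By these properties and Markov's inequality, we can choose $f_1,f_2,\dots$ in turn, taking $m$ large enough at each step, so that

$$
\mathcal E(f_n)\le1/n,\qquad \|f_n\|^2\ge0.2c^2,\qquad |\langle f_n,f_j\rangle|\le0.1c^2\quad(j<n).
$$

These functions take values in $[-1,1]$ and satisfy $\|f_n-f_j\|^2\ge0.2c^2$ for $j\ne n$. The channel is therefore not rigid. ∎
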